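# Speed limit of perturbation: Sharp bounds on the acceleration of multi-start methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random multi-start (RMS) closes the optimality gap at a power-law rate, a phenomenon known as the curse of scale-freeness. We ask how much faster a search can be if it may also perturb, or *kick*, earlier solutions. If the kick preserves the distribution of RMS solutions, then $n$ trials are worth at most $(e^{1/e}+o(1))^n$ RMS trials. If the kick is reversible, the base drops to $e^{w}\approx1.3211$, where $we^w=1/e$. These limits hold for every objective function and for every rule of acceptance, restart and backtracking. Plain iterated local search (ILS) attains them with a suitable kick. We also find the optimal time to reach a given quantile, up to an additive constant, and the optimal decay rate of the expected gap for each negative extreme value index. A second formula, sharp up to constant factors, expresses the best possible acceleration through the tail dependence of the kick. Finally, ILS with a reversible kick can attain the speed limit only if its acceptance rate tends to $w/(1+w)\approx0.2178$.

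**Keywords:** multi-start method; iterated local search; extreme value theory (EVT); reversible Markov kernel; tail dependence; one-fifth rule

**Mathematics Subject Classification:** 90C59; 60G70; 60J20

## 1 Introduction

This paper determines how much a multi-start method can gain by perturbing solutions that it has already found. The RMS method runs a local search from independent initial solutions. The ILS method (Lourenço et al., 2019) runs it from a perturbation of the best solution so far, called the incumbent.

Masuyama et al. (2025) proved that the expected relative gap of RMS after $n$ trials is $L(n)n^{\xi}$, where $\xi\le0$ is the extreme value index and $L$ is slowly varying. They named this the *curse of scale-freeness*. They noted that the curse survives polynomial acceleration, which replaces $n$ by $n^K$, but not exponential acceleration, which replaces $n$ by $K^n$ ($K=2,3,\dots$). Their ILS experiments showed no escape from it. We ask the question that this leaves: **which accelerations can perturbation produce, and what is the largest possible base $K$?**

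Let $x:\mathbb S\to[0,\infty)$ be a measurable objective function to be maximized. Let $\pi$ be the distribution of the solution returned by one RMS trial, and let $F$ be the distribution function of $x$ under $\pi$. A *kick* is a Markov kernel on $\mathbb S$. It describes a perturbation together with the local search that follows it. Given kicks $P_1,\dots,P_m$, we study all procedures of the following form.

> **Algorithm 1** Restart-or-kick search
>
> For $n=1,2,\dots$, do one of the following:
> 1. *Restart:* draw $S_n$ from $\pi$.
> 2. *Kick:* choose $i<n$ and $j\le m$, and draw $S_n$ from $P_j(S_i,\cdot)$.

Formally, $(S_n)$ is adapted to a filtration $(\mathcal F_n)$, the choice at trial $n$ is $\mathcal F_{n-1}$-measurable, and the stated distributions are conditional on $\mathcal F_{n-1}$. We call such a procedure a *search*. A search may use unlimited memory and full knowledge of $x$, $\pi$ and the kicks. Annealing schedules, adaptive restarts and populations without crossover are all included.

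ILS is the search that restarts only at $n=1$ and then always kicks the incumbent, which it replaces upon strict improvement. If $m>1$, its choice of kick may depend on the incumbent.

An unrestricted kick could jump straight to the optimum. We therefore limit how strongly a kick, without any selection, can favor one region over another.

**Assumption 1.1.** The function $F$ is continuous, and one of the following holds.

- **(B)** $\sum_j\pi P_j\le B\pi$ for a constant $B\ge1$. In this case, set $\sigma=0$.
- **(R)** Each kick is reversible, that is, $\pi(ds)P_j(s,dt)$ is symmetric. In this case, set $\sigma=1$ and $B=m$.

Case (R) implies (B) with $B=m$. A single kick satisfies (B) with $B=1$ exactly when $\pi P=\pi$, and we then call it *stationary*.

**Remark 1.2.** Every RMS algorithm has natural reversible kicks. Let $s$ be the string of random bits used in one trial, and let $x(s)$ be the value of the resulting local optimum. Flipping randomly chosen bits and rerunning the trial is reversible, whatever the local search. Remark 3.3 treats kicks that violate (B).

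Several speed limits for stochastic search are known. Rechenberg (1973) found the optimal progress constant $0.202$ for Gaussian mutations on the high-dimensional sphere, and drew his one-fifth success rule from such model functions. Sudholt (2013) proved lower bounds for all algorithms based on bit-flip mutation. Teytaud and Gelly (2006) bounded comparison-based algorithms by counting the information they receive about an unknown objective. In population genetics, Kimura (1961) and Worden (1995) argued for limits of the order of one bit per generation. To our knowledge, no earlier result gives sharp constants over all objectives, all selection rules and all stationary or reversible kicks.

The closest work in method concerns Markov chains with rewinding (Azarmehr et al., 2026a), which is essentially the model of Algorithm 1. For a given finite chain, Azarmehr et al. (2026b) characterized the optimal hitting time by a recursion. Related indices appear in Weitzman (1979) and Dumitriu et al. (2003). Our Lemma A.1 is a nonlinear version of that recursion. The new step is Lemma A.2, which bounds the $\pi$-measure of the level sets of its solution uniformly over all kicks.

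**Summary of the speed-limit formulas:** Let

$$Z_n=\max_{i\le n}x(S_i),\qquad N_n=\frac1{1-F(Z_n)}.$$

Thus $N_n$ is the mean number of RMS trials needed to beat the result of the search. For one reversible kick, every search satisfies

$$\limsup_{n\to\infty}N_n^{1/n}\le e^{w}\approx1.3211\quad\text{a.s.},\tag{1.1}$$

where $w\approx0.27846$ solves $we^w=1/e$. The least possible expected number of trials needed to reach the best fraction $\delta$ of RMS solutions is

$$w^{-1}\log(1/\delta)+O(1),\qquad w^{-1}\approx3.5911.\tag{1.2}$$

For one stationary kick, both formulas hold with $1/e$ in place of $w$. Exponential acceleration is therefore possible, but a single stationary kick cannot deliver even $K=2$.

Section 2 collects preliminaries, and Section 3 states the speed-limit formulas. Section 4 relates the speed of a search to tail dependence and to the acceptance rate. Section 5 concludes. The proofs are in the appendices.

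## 2 Preliminaries

Section 2.1 connects $N_n$ with objective values, and Section 2.2 defines the constants in our formulas.

We write $z_+=\max(z,0)$ and $\mu(ds,dt)=\sum_j\pi(ds)P_j(s,dt)$. The *rank* $u(s)=1-F(x(s))$ is uniform on $(0,1)$ under $\pi$. For a measurable set $A$, let $\tau_A=\inf\{n:S_n\in A\}$, and write $\tau_\delta$ when $A=\{u\le\delta\}$. If the right endpoint $x^*$ of $F$ is finite, the relative gap is $\Delta_n=(x^*-Z_n)/x^*$.

### 2.1 Objective values and EVT

Let $U(t)=\inf\{z:F(z)\ge1-1/t\}$ for $t>1$. By (B) and induction, the law of each $S_n$ is absolutely continuous with respect to $\pi$. Since $x=U(1/u)$ holds $\pi$-almost everywhere,

$$1<N_n<\infty\quad\text{and}\quad Z_n=U(N_n)\quad\text{a.s.}\tag{2.1}$$

Write $F\in\mathsf{MDA}(G_\xi)$ if $F$ is in the maximum domain of attraction with index $\xi$. Then $x^*-U$ (if $\xi<0$) or $U$ (if $\xi>0$) is regularly varying with index $\xi$ (de Haan and Ferreira, 2006, Corollary 1.2.10). Hence, for each $\varepsilon>0$, there is $C>0$ such that, for all $t>1$,

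$$C^{-1}t^{\xi-\varepsilon}\le x^*-U(t)\le Ct^{\xi+\varepsilon}\qquad(\xi<0),\tag{2.2}$$

$$t^{\xi-\varepsilon}-C\le U(t)\le Ct^{\xi+\varepsilon}\qquad(\xi>0).\tag{2.3}$$

### 2.2 The speed constants

For $\theta<1$, let $f_\theta(y)=(y^\theta-1)/\theta$, with $f_0(y)=\log y$. Define

$$\kappa_\theta=\max\{p\,f_\theta(y):\ 0\le p\le1,\ y\ge1,\ p(\sigma+y)\le B\},\qquad \lambda_\theta=1+\theta\kappa_\theta.\tag{2.4}$$

The constraint has a simple meaning. Suppose that a kick divides the rank by $y$ with probability $p$. The flow into a region is then $py$ times its mass. Under reversibility, this flow must also be sent back, and it shares the capacity $B$ with the region's own upward flow $p$.

**Proposition 2.1.** *The following statements hold.*

1. *The maximum in (2.4) is attained at a point $(p_\theta,y_\theta)$ with $y_\theta>1$ and $p_\theta(\sigma+y_\theta)=B$. In particular, $\kappa_\theta>0$ and $\lambda_\theta=1-p_\theta+p_\theta y_\theta^\theta>0$.*
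2. *The constant $\kappa_\theta$ is continuous in $\theta$.*
3. *There are $\alpha_0\ge0$ and $\alpha_1>0$ such that $\alpha_0+\alpha_1B=\kappa_\theta$ and $f_\theta(y)\le\alpha_0+\alpha_1(\sigma+y)$ for all $y>0$.*

*Proof.* See Appendix B.1.

## 3 Speed-limit formulas behind exponential acceleration

This section states the main theorem and then evaluates its constants.

**Theorem 3.1.** *Under Assumption 1.1, every search satisfies (i)–(iv).*

*(i) There is a constant $C$, depending only on $\sigma$ and $B$, such that every set $A$ with $\pi(A)>0$ satisfies*

$$\mathsf E[\tau_A]\ge\frac1{\kappa_0}\log\frac1{\pi(A)}-C.$$

*(ii) Almost surely, $\limsup_{n}n^{-1}\log N_n\le\kappa_0$.*

*(iii) If $F\in\mathsf{MDA}(G_\xi)$ with $\xi<0$, then $\liminf_n(\mathsf E[\Delta_n])^{1/n}\ge\lambda_\xi$.*

*(iv) If $F\in\mathsf{MDA}(G_\xi)$ with $0<\xi<1$, then $\limsup_n(\mathsf E[Z_n])^{1/n}\le\lambda_\xi$.*

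*These bounds are sharp in the following sense.*

*(v) Fix any $(\mathbb S,\pi,x)$ with continuous $F$, and any $B\ge1$ in case (B) or any $m\ge1$ in case (R). There are kicks for which ILS satisfies $\mathsf E[\tau_\delta]\le\kappa_0^{-1}\log(1/\delta)+O(1)$ and $n^{-1}\log N_n\to\kappa_0$ a.s. Under the hypothesis of (iii) or (iv), there are kicks for which the corresponding $n$th root for ILS converges to $\lambda_\xi$.*

*Proof.* See Appendix A.

Solving (2.4) gives the following values for a single kick.

| Kick | $\kappa_0$ | Largest base $e^{\kappa_0}$ | $p_0$ | $\lambda_{-1}$ |
|---|---|---|---|---|
| Stationary | $1/e$ | $1.4447$ | $1/e$ | $3/4$ |
| Reversible | $w$ | $1.3211$ | $w/(1+w)$ | $2\sqrt2-2$ |

For a stationary kick and $\xi\ne0$, we have $\kappa_\xi=(1-\xi)^{1/\xi-1}$. Statement (iii) bounds the long-run half-life of the expected gap from below by $\log2/\log(1/\lambda_\xi)$. For $\xi=-1$ and one reversible kick, this is about $3.68$ trials.

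In general,

$$\kappa_0=\begin{cases}B/e,&B\le e,\\ \log B,&B\ge e,\end{cases}\quad\text{under (B)},\qquad \kappa_0=\begin{cases}mw,&m\le4,\\ \log(m-1),&m\ge5,\end{cases}\quad\text{under (R)}.$$

Thus the acceleration $2^n$ is attainable under (B) exactly when $B\ge e\log2$, and under (R) exactly when $m\ge3$.

**Remark 3.2.** The proof of (i) does not use the continuity of $F$, so it applies to finite problems. For example, take any regular graph with $M$ vertices, uniform restarts, and a kick that moves to a random neighbor. Every search needs at least $w^{-1}\log M-C$ trials on average to reach a given vertex, where $C$ is absolute.

**Remark 3.3.** A version of (i) holds for an arbitrary single kick $P$. For $1<B\le e$, let $\nu=(1-1/B)\sum_{k\ge0}B^{-k}\pi P^k$. This is the law of an RMS solution after a geometric number of kicks without selection. Then $\nu P\le B\nu$ and $\pi\le B\nu/(B-1)$. In Lemma A.2, the restart distribution enters only through (A.5). The lemma therefore holds with $\nu$ as the reference measure once $\eta$ is multiplied by $1-1/B$, and

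$$\mathsf E[\tau_A]\ge\frac eB\log\frac1{\nu(A)}-C_B.$$

## 4 Understanding the speed limit

Many kicks are far slower than Theorem 3.1 permits. Section 4.1 bounds the speed by the tail dependence of the kick. Section 4.2 bounds it by a quantity that can be read off a run of ILS.

### 4.1 The curse of scale-freeness and the tail dependence of a kick

To keep making progress, a kick must be able to move between small sets. We measure this ability by

$$\chi_\mu(v)=\sup\left\{\frac{\mu(A\times A')}{\max(\pi(A),v)}:\ A\cap A'=\emptyset,\ \pi(A')\le v\right\},\qquad0<v\le1.$$

This is an analogue, uniform over sets, of the tail dependence measures of bivariate EVT (Ledford and Tawn, 1996; Coles et al., 1999). It does not involve the objective function. Because the sets are disjoint, it ignores perturbations that the local search simply undoes.

Call $\chi:(0,1]\to(0,1]$ a *gauge* if $\chi$ is nondecreasing, $\chi(v)/v$ is nonincreasing, and $\chi(1)=1$. For a gauge, put

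$$I(\delta)=\frac1{\chi(\delta)}+\int_\delta^1\frac{dv}{v\,\chi(v)\log(e/\chi(v))}.\tag{4.1}$$

The idea of integrating a profile over set sizes comes from mixing-time bounds (Lovász and Kannan, 1999).

**Proposition 4.1.** *Let $F$ be continuous and let $\chi$ be a gauge.*

*(i) Suppose that (B) holds and $\chi_\mu\le B\chi$. If $\pi(A)=\delta\in(0,1/2]$, then every search satisfies*

$$\mathsf E[\tau_A]\ge\frac{I(\delta)}{9B},\qquad\mathsf P(\tau_A\le n)\le\frac{9Bn}{I(\delta)}.$$

*(ii) There is a single reversible kick with $\chi_\mu\le\chi$ for which ILS satisfies $\mathsf E[\tau_\delta]\le40\,I(\delta)$ for all $\delta\in(0,1/2]$.*

*Proof.* See Appendix B.2.

**Corollary 4.2.** *Suppose that Assumption 1.1 holds and $F\in\mathsf{MDA}(G_\xi)$ with $\xi<0$. Every search has the following properties.*

*(i) If $\chi_\mu(v)=O(v^\beta)$ with $0<\beta\le1$, then $\mathsf E[\Delta_n]\ge L(n)n^{\xi/\beta}$ for a slowly varying $L$.*

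*(ii) If $\chi_\mu(v)\to0$ as $v\downarrow0$, then $n^{-1}\log N_n\to0$ in probability and $(\mathsf E[\Delta_n])^{1/n}\to1$.*

*Proof.* See Appendix B.3.

Exponential acceleration thus requires a kick whose tail dependence does not vanish. If the dependence decays like a power, no selection rule lifts the curse.

As an example, let the kick of Remark 1.2 flip each bit independently with probability $\varepsilon\in(0,1/2]$. Hypercontractivity gives $\mu(A\times A')\le(\pi(A)\pi(A'))^{1/(2-2\varepsilon)}$ (O'Donnell, 2014, Section 10.1). Hence $\chi_\mu(v)\le v^{\varepsilon/(1-\varepsilon)}$, and the acceleration is at most polynomial, of degree $(1-\varepsilon)/\varepsilon$.

Intermediate behavior also occurs. For $\chi(v)=1/\log(e/v)$, the optimal time (4.1) is of order $\log^2(1/\delta)/\log\log(1/\delta)$. The resulting acceleration exceeds every polynomial but is not exponential.

### 4.2 A one-fifth rule for arbitrary objective functions

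Let $\hat p_n$ be the number of improvements made by ILS in trials $2,\dots,n$, divided by $n$. Define

$$\Psi(p)=p\log\frac{1-p}p\quad(0<p<1),\qquad\Psi(0)=0.$$

**Proposition 4.3.** *Let $F$ be continuous. ILS with one reversible kick satisfies*

$$\limsup_{n\to\infty}\left(\frac{\log N_n}n-\Psi(\hat p_n)\right)\le0\quad\text{a.s.}$$

*In particular, $\hat p_n\to w/(1+w)\approx0.2178$ almost surely on the event $\{n^{-1}\log N_n\to w\}$.*

*Proof.* See Appendix B.4.

The bound is attained for every acceptance rate $p\in(0,1/2)$ by the reversible kick in the proof of Theorem 3.1(v), with $m=1$ and $y=(1-p)/p$. A value close to Rechenberg's one fifth thus follows from reversibility alone.

## 5 Concluding remarks

We have found the largest acceleration of RMS that perturbation can produce. Over each class of kicks considered, memory, restarts and elaborate acceptance rules cannot improve on the best rate of plain ILS. Formula (4.1) covers the whole range from the curse of scale-freeness to exponential acceleration.

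The results have three limitations. The extremal kicks are built from level sets of the objective, so they prove sharpness but are not practical algorithms. We have not estimated $B$ or $\chi_\mu$ for the chained Lin–Kernighan method tested by Masuyama et al. (2025). Finally, Algorithm 1 excludes crossover and adaptation over infinitely many kicks.

## A Proof of Theorem 3.1

We need two lemmas. The first constructs a potential that no kick can raise quickly.

**Lemma A.1.** *Let $\ell:\mathbb R\to[0,\infty)$ be continuous, nondecreasing and zero on $(-\infty,0]$. Let $b>0$, and let $g:\mathbb S\to[0,\Lambda]$ be measurable, where $\Lambda<\infty$. There is a measurable $\phi$ with $g\le\phi\le\Lambda$ such that*

$$\max_j\int\ell(\phi(t)-\phi(s))\,P_j(s,dt)\le b\quad\text{for all }s,\text{ with equality if }\phi(s)>g(s).\tag{A.1}$$

*If also $\int\ell(\phi)\,d\pi\le b$, then for every search the process $M_0=0$, $M_n=\max_{i\le n}\phi(S_i)$ satisfies*

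$$\mathsf E[\ell(M_n-M_{n-1})\mid\mathcal F_{n-1}]\le b.\tag{A.2}$$

*Proof of Lemma A.1.* For measurable $\psi:\mathbb S\to[0,\Lambda]$, let

$$R_\psi(s,c)=\max_j\int\ell(\psi(t)-c)\,P_j(s,dt).$$

This is continuous and nonincreasing in $c$, and it vanishes at $c=\Lambda$. Define $\Gamma\psi(s)=\min\{c\ge g(s):R_\psi(s,c)\le b\}$. Then $g\le\Gamma\psi\le\Lambda$. The function $\Gamma\psi$ is measurable, because $\{\Gamma\psi\le c\}=\{g\le c\}\cap\{R_\psi(\cdot,c)\le b\}$.

The map $\Gamma$ is monotone, so the functions $\phi_0=g$, $\phi_{k+1}=\Gamma\phi_k$ increase to a limit $\phi$. We have $R_{\phi_k}(s,\phi_{k+1}(s))\le b$, with equality whenever $\phi_{k+1}(s)>g(s)$. Bounded convergence gives (A.1).

If trial $n$ kicks $S_i$, then $M_n-M_{n-1}\le(\phi(S_n)-\phi(S_i))_+$. If it restarts, then $M_n-M_{n-1}\le\phi(S_n)$. In both cases (A.2) follows. $\square$

The second lemma shows that the potential is rarely large under $\pi$, so that restarts cannot raise it quickly either.

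**Lemma A.2.** *Assume (B) or (R), and let $\theta<1$. There is $\eta\in(0,1]$, depending only on $(\theta,\sigma,B)$, with the following property. Let $g\ge0$ be bounded and measurable, with $\int_{\{g>0\}}e^g\,d\pi\le\eta$. Then every search admits a bounded, nondecreasing, adapted process with $M_0=0$, $M_n\ge\max_{i\le n}g(S_i)$ and*

$$\mathsf E\big[f_\theta(e^{M_n-M_{n-1}})\mid\mathcal F_{n-1}\big]\le\kappa_\theta.\tag{A.3}$$

*Proof of Lemma A.2.* With $\alpha_0,\alpha_1$ from Proposition 2.1, set

$$\ell(z)=\frac{(f_\theta(e^z)-\alpha_0)_+}{\alpha_1},\qquad\omega(z)=\frac{\ell(z)}{\sigma+e^z}.$$

Both functions are continuous and vanish for $z\le0$, and $0\le\omega\le1$. Choose $d>0$ such that $\omega\le1/4$ on $(-\infty,d]$. Take $\phi$ from Lemma A.1 with $b=B$, and put

$$D(s)=\sum_j\int\ell(\phi(t)-\phi(s))\,P_j(s,dt),\qquad\tilde D=\max(D,B).$$

Fix $c\ge0$, and let $V=\{\phi>c\}$ and $W=\{c<\phi\le c+d\}$. We claim that

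$$\int_Ve^\phi D\,d\pi\le\int_Ve^\phi\tilde D\,d\pi-\frac B4\int_We^\phi\,d\pi.\tag{A.4}$$

By the definition of $\omega$, the left side equals

$$\iint\mathbb 1_V(s)\,\big(\sigma e^{\phi(s)}+e^{\phi(t)}\big)\,\omega(\phi(t)-\phi(s))\,\mu(ds,dt).$$

In case (B), the integrand vanishes unless $t\in V$. It is at most $e^{\phi(t)}$ always, and at most $e^{\phi(t)}/4$ if $t\in W$. The second marginal of $\mu$ is at most $B\pi$, so the integral is at most $B\int_Ve^\phi d\pi-\frac{3B}4\int_We^\phi d\pi$. This implies (A.4).

In case (R), $\mu$ is symmetric. Exchanging $s$ and $t$ in the term containing $e^{\phi(t)}$ turns the integral into $\int_Ve^\phi(a^++a^-)\,d\pi$, where

$$a^+(s)=\sum_j\int\omega(\phi(t)-\phi(s))\,P_j(s,dt),\qquad a^-(s)=\sum_j\int_V\omega(\phi(s)-\phi(t))\,P_j(s,dt).$$

The two integrands are at most one and are never both positive. Hence $a^++a^-\le m=B\le\tilde D$. Moreover, $a^+\le D/2$ because $\omega\le\ell/2$, and $a^-\le B/4$ on $W$. Therefore, on $W$,

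$$a^++a^-\le\tilde D/2+B/4\le\tilde D-B/4.$$

This proves (A.4) in case (R).

By (A.1), $\tilde D=D$ on $\{\phi>g\}$. On the rest of $V$ we have $\phi=g>0$ and $\tilde D-D\le B$. Thus $\int_Ve^\phi(\tilde D-D)\,d\pi\le B\eta$, and (A.4) gives $\int_We^\phi\,d\pi\le4\eta$. Applying this with $c=0,d,2d,\dots$ yields

$$\int\ell(\phi)\,d\pi\le4\eta\sum_{k\ge0}e^{-kd}\,\ell((k+1)d).\tag{A.5}$$

The series converges because $\theta<1$. Choose $\eta$ so that the right side is at most $B$. Then (A.2) holds with $b=B$. Since $f_\theta(e^z)\le\alpha_0+\alpha_1\ell(z)$ and $\alpha_0+\alpha_1B=\kappa_\theta$, we obtain (A.3). $\square$

For $\theta=0$, (A.3) says that $M_n-\kappa_0n$ is a supermartingale. For $\theta\neq0$, iterating (A.3) gives

$$\mathsf E[e^{\theta M_n}]\le\lambda_\theta^n\quad(0<\theta<1),\qquad\mathsf E[e^{\theta M_n}]\ge\lambda_\theta^n\quad(\theta<0).\tag{A.6}$$

*Proof of Theorem 3.1(i).* Take $\theta=0$ and $C=\kappa_0^{-1}\log(1/\eta)$. We may assume that $\pi(A)<\eta$ and $\tau_A<\infty$ a.s. Apply Lemma A.2 to $g=\Lambda\mathbb 1_A$ with $\Lambda=\log(\eta/\pi(A))$. Optional stopping gives

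$$\Lambda\,\mathsf P(\tau_A\le n)\le\mathsf E[M_{n\wedge\tau_A}]\le\kappa_0\mathsf E[\tau_A].$$

Let $n\to\infty$. $\square$

*Proof of Theorem 3.1(ii).* Let $0<\theta<1$ and $t>1/\eta$. Apply Lemma A.2 to $g=\log(\eta t)\,\mathbb 1_{\{u\le1/t\}}$. Markov's inequality and (A.6) give

$$\mathsf P(N_n\ge t)\le(\eta t)^{-\theta}\lambda_\theta^n.\tag{A.7}$$

This also holds trivially for $0<t\le1/\eta$. Since $\lambda_\theta\le e^{\theta\kappa_\theta}$, the bound is summable in $n$ for $t=e^{n(\kappa_\theta+\varepsilon)}$ with $\varepsilon>0$. By the Borel–Cantelli lemma, $\limsup_n n^{-1}\log N_n\le\kappa_\theta+\varepsilon$ a.s. Let $\varepsilon$ and $\theta$ decrease to zero along sequences. $\square$

*Proof of Theorem 3.1(iii).* Fix $\theta<\xi$ and $n$. Define $\Lambda>0$ by $e^{\theta\Lambda}=\lambda_\theta^n/2$, so that $\Lambda=O(n)$. Put

$$r=\frac\eta{1+\Lambda},\qquad g=\min\{\Lambda,(\log(r/u))_+\}.$$

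Then $\int_{\{g>0\}}e^g\,d\pi=\int_0^r\min(e^\Lambda,r/v)\,dv=r(1+\Lambda)=\eta$. Lemma A.2 applies, and $e^{M_n}\ge\min(e^\Lambda,rN_n)$. By (A.6),

$$\lambda_\theta^n\le e^{\theta\Lambda}+r^\theta\,\mathsf E[N_n^\theta].$$

Hence $\mathsf E[N_n^\theta]\ge c\,n^\theta\lambda_\theta^n$, with $c>0$ independent of $n$. By (2.1) and (2.2), $\liminf_n(\mathsf E[\Delta_n])^{1/n}\ge\lambda_\theta$. Let $\theta\uparrow\xi$. $\square$

*Proof of Theorem 3.1(iv).* Let $\xi<\theta'<\theta<1$. Integrating (A.7) gives $\mathsf E[N_n^{\theta'}]=O(\lambda_\theta^n)$. By (2.1) and (2.3), $\mathsf E[Z_n]=O(\lambda_\theta^n)$. Let $\theta\downarrow\xi$. $\square$

*Proof of Theorem 3.1(v).* Take $y>1$ and $p\in(0,1]$ with $p(\sigma+y)=B$. Define the *bands*

$$\mathbb S_k=\{y^{-k-1}<u\le y^{-k}\},\qquad k\ge0.$$

Then $\pi(\mathbb S_k)=(1-1/y)y^{-k}$. Let $\pi_k$ be $\pi$ conditioned on $\mathbb S_k$. All kicks below fix the points of the null set $\{u=0\}$.

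In case (B), use the single kick $P(s,\cdot)=p\pi_{k+1}+(1-p)\pi_0$ for $s\in\mathbb S_k$. On every band except $\mathbb S_0$, the density of $\pi P$ with respect to $\pi$ is $py=B$. On $\mathbb S_0$ it is $(1-p)/(1-1/y)\le1$. So (B) holds.

In case (R), split each band by rank into $m$ cells $\mathbb S_{k,1},\dots,\mathbb S_{k,m}$ of equal mass. Put $c_{ij}=1$ for $i\ne j$ and $c_{jj}=1-p$. A move to a cell means a draw from $\pi$ conditioned on that cell. For every $k\ge0$ and $i\le m$, let $P_j$ move

- from $\mathbb S_{k,j}$ to $\mathbb S_{k+1,i}$ with probability $c_{ij}/y$;
- from $\mathbb S_{k+1,i}$ to $\mathbb S_{k,j}$ with probability $c_{ij}$.

The total upward probability from $\mathbb S_{k,j}$ is $(m-p)/y=p$. The probabilities therefore sum to one outside $\mathbb S_0$. On $\mathbb S_0$, let the kick stay put with the remaining probability. Cells in consecutive bands have mass ratio $y$, so $P_j$ is reversible. Let ILS use $P_j$ when the incumbent lies in a cell $\mathbb S_{k,j}$.

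In both cases, let $k_n$ be the band of the incumbent after trial $n$. Its increments are independent Bernoulli$(p)$ variables, independent of $k_1$, and $y^{k_n}\le N_n<y^{k_n+1}$. Also $\mathsf E[y^{\theta k_1}]<\infty$ for $\theta<1$. It follows that

$$\mathsf E[\tau_\delta]\le1+\frac1p\left\lceil\frac{\log(1/\delta)}{\log y}\right\rceil,\qquad\frac{\log N_n}n\to p\log y\ \text{ a.s.},\qquad(\mathsf E[N_n^\theta])^{1/n}\to1-p+py^\theta.$$

The choice $(p,y)=(p_0,y_0)$ proves sharpness in (i) and (ii). For (iii) and (iv), choose $(p_\xi,y_\xi)$, use (2.1)–(2.3) with $\theta=\xi\pm\varepsilon$, and let $\varepsilon\downarrow0$. $\square$

## B Proofs of propositions and the corollary

### B.1 Proof of Proposition 2.1

Write $f=f_\theta$ and $h(y)=f(y)-(\sigma+y)f'(y)$. Since $f$ is strictly concave, $h$ is strictly increasing. We have $h(1)<0$. Also $h=(1-\theta)f-1-\sigma f'$ tends to $\infty$ if $\theta\ge0$, and to $-1/\theta>0$ if $\theta<0$. So $h$ has a unique zero $\bar y>1$. This zero is continuous in $\theta$, because $h$ is jointly continuous.

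Set

$$y_\theta=\max(\bar y,B-\sigma),\qquad p_\theta=\frac B{\sigma+y_\theta},\qquad\alpha_0=h(y_\theta),\qquad\alpha_1=f'(y_\theta).$$

The tangent to $f$ at $y_\theta$ gives $f(y)\le\alpha_0+\alpha_1(\sigma+y)$. Hence every feasible pair satisfies $pf(y)\le\alpha_0+\alpha_1B$. Equality holds at $(p_\theta,y_\theta)$, because either $\alpha_0=0$ or $p_\theta=1$. All three statements follow. $\square$

### B.2 Proof of Proposition 4.1

Let $H(z)=z\log(e/z)$. On $(0,1]$, $H$ is increasing and $H(z)\ge z$. A gauge satisfies $\chi(v)\ge v$ and $\chi(v/2)\ge\chi(v)/2$.

First, we prove (i). Fix $0<\Lambda<I(\delta)/(9B)$, and take $\phi$ from Lemma A.1 with $\ell(z)=z_+$, $b=1$ and $g=\Lambda\mathbb 1_A$. It suffices to show that $\int\phi\,d\pi\le1$. Indeed, (A.2) and optional stopping then give $\Lambda\,\mathsf P(\tau_A\le n)\le\mathsf E[n\wedge\tau_A]$, and both claims follow as $\Lambda\uparrow I(\delta)/(9B)$.

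For $0\le c<\Lambda$, let $V_c=\{\phi>c\}$ and $v_c=\pi(V_c)\ge\delta$. Suppose that $\int\phi\,d\pi=\int_0^\Lambda v_c\,dc>1$. We claim that

$$1-\frac\delta a\le B\int_0^\Lambda\mathbb 1(v_c\le a)\min\Big\{\chi(v_c),\frac{v_c}a\Big\}\,dc,\qquad\delta<a\le1.\tag{B.1}$$

If $v_0\le a$, the integrand is at least $v_c$, and (B.1) follows. Otherwise, let $c_a=\sup\{c<\Lambda:v_c>a\}$, which is positive by right continuity. The set $Y=\{\phi\ge c_a\}$ contains $A$ and has $\pi(Y)\ge a$. Equality holds in (A.1) on $Y\setminus A$, so

$$\pi(Y)-\delta\le\iint\mathbb 1_Y(s)\,(\phi(t)-\phi(s))_+\,\mu(ds,dt)=\int_{c_a}^\Lambda\mu\big((Y\setminus V_c)\times V_c\big)\,dc.$$

For $c>c_a$, we have $V_c\subset Y$ and $v_c\le a$. By the two hypotheses, the last integrand is at most $B\min\{\pi(Y)\chi(v_c),v_c\}$. Dividing by $\pi(Y)\ge a$ proves (B.1).

Taking $a=2\delta$ gives $1/2\le B\Lambda\chi(2\delta)$, and hence $1/\chi(\delta)\le4B\Lambda$. Next, integrate (B.1) against $da/(aH(\chi(a)))$. Since $H\circ\chi$ is nondecreasing and

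$$\int_v^\infty\min\Big\{\chi(v),\frac va\Big\}\frac{da}a=H(\chi(v)),$$

Fubini's theorem gives

$$\int_\delta^1\frac{1-\delta/a}{aH(\chi(a))}\,da\le B\Lambda.$$

Finally, $\int_\delta^1\delta a^{-2}H(\chi(a))^{-1}\,da\le1/\chi(\delta)$. Thus $I(\delta)\le2/\chi(\delta)+B\Lambda\le9B\Lambda$, a contradiction.

Next, we prove (ii). Use the bands of Appendix A with $y=2$, and write $\chi_j=\chi(2^{-j})$. For $0\le i<j$, define

$$q_{ij}=\tfrac16\chi_j\,\mathbb 1(2^{j-i}\chi_j\le2),\qquad p_{ij}=q_{ij}-q_{i,j+1},\qquad p_{ji}=2^{j-i}p_{ij}.$$

The sequence $\chi_j$ is nonincreasing, and $2^j\chi_j$ is nondecreasing. So $q_{ij}$ is nonincreasing in $j$, and it tends to zero because $q_{ij}\le2^{i-j}$. From any band, the upward probabilities sum to at most $1/6$. The downward probabilities from band $j$ sum to at most $\sum_{i<j}2^{j-i}q_{ij}\le4/6$.

From $s\in\mathbb S_i$, let the kick draw from $\pi_j$ with probability $p_{ij}$ for each $j\ne i$, and stay at $s$ otherwise. This kick is reversible. Let $P^+$ be its upward part.

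Suppose that $\pi(A')\le v$, and let $l$ be the least integer with $2^{-l}\le v$. The measure $P^+(s,\cdot)$ gives mass at most $\chi_l/6\le\chi(v)/6$ to the bands $j\ge l$. On a band $j<l$, its density is at most $2^{j+1}\chi_j/6\le\chi(v)/(3v)$. Hence $P^+(s,A')\le\chi(v)/2$. If $A$ is disjoint from $A'$ and $r=\max(\pi(A),v)$, reversibility gives

$$\mu(A\times A')=\int_AP^+(s,A')\,\pi(ds)+\int_{A'}P^+(s,A)\,\pi(ds)\le\frac{r\chi(v)+v\chi(r)}2\le r\chi(v).$$

Thus $\chi_\mu\le\chi$.

It remains to bound the hitting time. Let $j_0$ be the least integer with $2^{-j_0}\le\delta$. Put $j_{k+1}=j_k-\lfloor\log_2(2/\chi_{j_k})\rfloor$, and stop at the first index $K$ with $j_{K+1}\le0$. From a band in $[j_{k+1},j_k)$, each trial reaches a band of index at least $j_k$ with probability $\chi_{j_k}/6$. Therefore

$$\mathsf E[\tau_\delta]\le1+6\sum_{k=0}^K\frac1{\chi_{j_k}}.$$

For $k<K$, we have $(j_k-j_{k+1})\log2\ge\frac12\log(2/\chi_{j_k})\ge\frac13\log(e/\chi_{j_{k+1}})$. Consequently,

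$$\frac1{\chi_{j_{k+1}}}\le3\int_{2^{-j_k}}^{2^{-j_{k+1}}}\frac{dv}{vH(\chi(v))}.$$

Since $2^{-j_0}>\delta/2$ and $\chi(\delta/2)\ge\chi(\delta)/2$, we obtain

$$\sum_{k=0}^K\frac1{\chi_{j_k}}\le\frac{2+6\log2}{\chi(\delta)}+3\int_\delta^1\frac{dv}{vH(\chi(v))}\le6.2\,I(\delta).$$

As $I(\delta)\ge1$, the claim follows. $\square$

### B.3 Proof of Corollary 4.2

Note that $\chi_\mu\le B$. For (i), enlarge $B$ so that $\chi_\mu(v)\le Bv^\beta$ for all $v$. Proposition 4.1(i) with $\chi(v)=v^\beta$ gives $\mathsf P(N_n\ge t_n)\le1/2$ for $t_n=(18Bn)^{1/\beta}$. By (2.1),

$$\mathsf E[\Delta_n]\ge\frac{x^*-U(t_n)}{2x^*},$$

and the right side is regularly varying with index $\xi/\beta$.

For (ii), let

$$\chi(v)=\max\Big\{v,\ \sup_{0<r\le1}B^{-1}\chi_\mu(r)\min(1,v/r)\Big\}.$$

This is a gauge, it tends to zero with $v$, and $\chi_\mu\le B\chi$. Hence $I(\delta)/\log(1/\delta)\to\infty$. Proposition 4.1(i) now gives $\mathsf P(N_n\ge e^{\varepsilon n})\to0$ for every $\varepsilon>0$. The statement on the gap follows from (2.1) and (2.2). $\square$

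### B.4 Proof of Proposition 4.3

Let $Q^+(s,dt)$ and $Q^-(s,dt)$ be the restrictions of $P(s,dt)$ to $\{x(t)>x(s)\}$ and $\{x(t)<x(s)\}$. Put $a(s)=Q^+(s,\mathbb S)$, so that $Q^-(s,\mathbb S)\le1-a(s)$. Let $T_0=S_1,T_1,\dots$ be the successive incumbents. If there are only finitely many, then $N_n$ is bounded and $\hat p_n\to0$, so the claim holds.

On the event that $T_k$ exists, the law of $(T_0,\dots,T_k)$ is $\pi(dt_0)\prod_{i<k}Q^+(t_i,dt_{i+1})/a(t_i)$, with a factor read as zero if $a(t_i)=0$. Reversibility gives

$$\pi(dt_0)\prod_{i<k}Q^+(t_i,dt_{i+1})=\pi(dt_k)\prod_{i<k}Q^-(t_{i+1},dt_i).$$

It follows that $a(T_i)<1$ a.s. for $i\ge1$. It also follows that, for $0<\gamma<1$,

$$\mathsf E\left[u(T_k)^{-\gamma}\,a(T_0)\prod_{i=1}^{k-1}\frac{a(T_i)}{1-a(T_i)};\ T_k\text{ exists}\right]\le\int u^{-\gamma}\,d\pi=\frac1{1-\gamma}.$$

Write $\psi(a)=\log((1-a)/a)$, with $\psi(0)=\psi(1)=0$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$,

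$$\gamma\log\frac1{u(T_k)}\le\sum_{i=1}^{k-1}\psi(a(T_i))+2\log k-\log a(T_0).$$

Let $a_n$ be the value of $a$ at the incumbent before trial $n$, and let $J_n$ indicate an improvement at trial $n$. Then $a_n<1$ a.s. for $n\ge3$, and the last inequality yields

$$\gamma\log N_n\le\sum_{i=3}^nJ_i\,\psi(a_i)+O(\log n).$$

The martingale differences $J_i-a_i$ and $(J_i-a_i)\psi(a_i)$ have uniformly bounded variances, because $a(1-a)\psi(a)^2$ is bounded. Their partial sums are therefore $o(n)$ a.s. The function $\Psi$ is strictly concave, since $\Psi''(a)=-1/(a(1-a)^2)$. With $\bar a_n=n^{-1}\sum_{i=3}^na_i$, Jensen's inequality gives

$$0\le\frac{\gamma\log N_n}n\le\Psi(\bar a_n)+o(1),\qquad\bar a_n=\hat p_n+o(1).$$

The first relation forces $\limsup_n\bar a_n\le1/2$. Since $\Psi$ is uniformly continuous on $[0,3/4]$, we may replace $\bar a_n$ by $\hat p_n$. The sequence $n^{-1}\log N_n$ is bounded a.s. by Theorem 3.1(ii), so letting $\gamma\uparrow1$ along a sequence proves the inequality. Finally, $\Psi$ attains its maximum $w$ only at $w/(1+w)$, which proves the last statement. $\square$
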